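# Core-Stable Committees from Few Queries under Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an election has too many candidates for complete approval ballots, one would like to obtain a proportional committee from a few yes/no questions. We study this task when each of $n$ voters approves an interval of $m$ candidates on a known line, and a committee of size $k\ge 2$ must be proportional with certainty. Springham et al. obtained PJR+ with $O(\log(\sigma k))$ expected queries per voter in their Random Interval Voter (RIV) model with $\sigma$ segments, provided that $n=\Omega(k^2\log m)$. They later obtained EJR+ for large i.i.d. electorates.

We give a deterministic algorithm that, on *every* interval profile, returns a committee that is in the *core* and provides EJR+. It asks no voter more than $O(\log k+\frac kn\log m)$ queries. If the voters are i.i.d. from a known distribution, $O(\log k)$ expected queries per voter suffice as soon as $n>k$. In the RIV model with $n>k$, EJR+ needs only $O(1+\log\min\{\sigma,k\})$ expected queries per voter. For $n>k$ and $m\ge k(k+1)$, all three bounds are optimal up to a constant factor, even for justified representation. We also extend the core guarantee to voters who approve axis-aligned boxes.

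## 1 Introduction

A committee chosen by approval voting is considered proportional if every large group of like-minded voters gets its share of the seats. Several axioms make this precise. Justified representation (JR) is the weakest, PJR+ and EJR+ strengthen it, and core stability excludes objections by arbitrary coalitions [2, 4]. All of them refer to complete ballots. In participatory budgeting or online deliberation, where there may be hundreds of candidates, complete ballots are hard to collect.

Springham, Elkind, de Keijzer and Polukarov [11] asked how much must be elicited when the candidates lie on a line and each voter approves an interval. In their *Random Interval Voter (RIV)* model, the line consists of $\sigma$ segments, and a voter draws two independent endpoints from a random segment. Their main theorem gives an algorithm that always returns a PJR+ committee. It uses $O(\log(\sigma k))$ queries per voter, in expectation and with high probability, when $n=\Omega(k^2\log m)$. For the core they use full elicitation, at $O(\log m)$ queries per voter, and they leave lower bounds open.

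A subsequent paper by the same authors [12] obtains EJR+ for i.i.d. voters who approve boxes in $d$ dimensions. It uses $O(d\log(dk))$ expected queries per voter. Even for a known distribution, its analysis needs at least order $k^4\log\log m$ voters, and its worst-case bound is $O(d\log m)$.

**Our contributions.** We keep the queries of [11] and its requirement that the output be proportional with certainty. We strengthen the axiom, weaken the assumptions, and reduce the number of queries.

- On every interval profile, a deterministic polynomial-time algorithm finds a committee that is in the core and provides EJR+. Each voter answers $O(\log k+\frac kn\log m)$ queries, which is $O(\log k)$ once $n=\Omega(k\log m/\log k)$. For i.i.d. voters from a known distribution, $O(\log k)$ expected queries suffice for every $n>k$ (Theorem 1).
- In the RIV model with $n>k$, an EJR+ committee can be found with $O(1+\log\min\{\sigma,k\})$ expected queries per voter (Theorem 2). This is a constant when the number of segments is bounded. We prove this sharper bound for EJR+ only.
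- For $n>k$ and $m\ge k(k+1)$, these bounds are optimal up to a constant factor, even for randomised algorithms that need only guarantee JR (Theorem 3).
- For arbitrary profiles of $d$-dimensional boxes with $n=\Omega(k^2\log m)$, the core and EJR+ can be achieved with $O(d\log k)$ queries per voter in the worst case, using the queries of [12] (Theorem 4).

The main step is Lemma 4. It shows that a core committee can be read off from a very coarse picture of the profile: it suffices to know which of $O(k)$ suitably chosen cells contains each voter's right endpoint.

**Outline.** Section 2 discusses earlier work, and Sections 3 and 4 fix the axioms, models and queries. Section 5 shows how to find the cells, and Section 6 turns them into a core committee. Section 7 treats the RIV model, Section 8 proves the lower bounds, and Section 9 considers boxes. Section 10 lists open problems.

## 2 Related Work

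The closest papers are [11] and [12], and we use several of their ideas. Section 7 follows their scheme of guessing a committee, verifying it, and falling back on a costlier method if verification fails. It also uses the queries of [11] at candidates next to dyadic points. As reported in [12], a version of [11] also has an $O(\log k)$ bound, together with factor-2 relaxations of EJR+ for RIV and of PJR+ for other known distributions.

In one dimension, [12, Section 4.3] elects candidates at quantiles of the left endpoints. It derives EJR+ from estimates of their distribution that are accurate to order $1/k^2$. Our rule in Section 6 is of the same kind. What is new is that such a rule gives the core, and that accuracy of order $1/k$ suffices if all quantiles are rounded in one direction. Section 9 uses the gap between the quotas $n/(k+1)$ and $n/k$, as [12] does. That paper also treats unknown Lipschitz distributions, with an electorate that grows only as $\log\log m$. For very large $m$, our results do not subsume this case.

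With complete ballots, Pierczyński and Skowron [10] compute core committees for candidate-interval preferences [6] by rounding a fractional committee; see also [1]. Becker, Greger and Peters [3] proved that the core is non-empty for all approval profiles. We need their theorem only in Section 9.

For unrestricted preferences, proportionality from sampled or partial ballots is studied in [4, 7, 8]. Those sampling guarantees allow a small probability of error, so our lower bounds do not apply to them.

Lemma 2 is the iterative reweighting argument of Welzl [13] and Clarkson [5]. Okoroafor, Gupta, Kleinberg and Goh [9] used multiplicative weights to estimate the empirical distribution of adversarial data from threshold queries, and Proposition 1(a) is close to their deterministic algorithm. The blocks in the proof of Lemma 4 are the busy periods of queueing theory.

## 3 Preliminaries

Logarithms written $\log$ have base 2.

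**Definition 1 (Election).** An election consists of a set $V$ of $n$ voters, a set $C$ of $m$ candidates, a ballot $A(v)\subseteq C$ for each voter, and an integer $k$. We assume $2\le k<m$. A *committee* is a set of $k$ candidates.

We will apply our algorithms to parts of the electorate, so we state the axioms for a set $U\subseteq V$ and a real quota $\theta>0$.

**Definition 2 (EJR+ and JR).** A set $W\subseteq C$ is *$\theta$-representative* for $U$ if, for all $c\notin W$ and all integers $\ell\ge1$,
$$|\{v\in U: c\in A(v),\ |A(v)\cap W|<\ell\}|<\theta\ell .$$
A committee provides *EJR+* if it is $(n/k)$-representative for $V$. It provides *JR* if this condition holds for $\ell=1$.

EJR+ implies PJR+, which implies JR [4].

**Definition 3 (The core).** A committee $W$ is in the *core* if, for every non-empty $T\subseteq C$, fewer than $|T|n/k$ voters satisfy $|A(v)\cap T|>|A(v)\cap W|$.

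The next notion covers both axioms. For a multiset $T$, let $T(X)$ be the number of its elements in $X$, counted with multiplicity.

**Definition 4 (Stability).** A *deviation* from $W\subseteq C$ is a non-empty multiset $T$ of candidates that contains each member of $W$ at most once. Voter $v$ *gains* if $T(A(v))>|A(v)\cap W|$. The set $W$ is *$\theta$-stable* for $U$ if, for every deviation $T$, fewer than $\theta|T|$ voters of $U$ gain.

**Lemma 1.** *A $\theta$-stable set is $\theta$-representative, and both properties pass to supersets. A committee that is $(n/k)$-stable for $V$ is in the core and provides EJR+.*

*Proof.* For the first claim, let $T$ consist of $\ell$ copies of $c$. Enlarging $W$ creates no new deviations or unelected candidates, and lowers no voter's utility. Finally, every non-empty set of candidates is a deviation. ∎

It therefore suffices to find a suitable set of at most $k$ candidates and to fill the remaining seats arbitrarily.

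## 4 Interval Voter Models

In an *interval election*, the candidates are distinct known points of an interval $(z^-,z^+)$. Voter $v$ has a hidden interval $[a_v,b_v]\subseteq[z^-,z^+]$, and $A(v)=C\cap[a_v,b_v]$. We consider arbitrary intervals, intervals drawn i.i.d. from a known distribution, and the following special case.

**Definition 5 (RIV [11]).** A *uniform RIV model* has segments $I_t=(t,t+1)$ for $t=1,\dots,\sigma$, which contain all candidates, and probabilities $p_1,\dots,p_\sigma$ summing to 1. Each voter independently picks segment $I_t$ with probability $p_t$. Her endpoints are the smaller and the larger of two independent uniform points of that segment.

The general RIV model allows a known invertible distribution function on each segment. It reduces to the uniform model by rescaling [11].

### 4.1 Queries

As in [11], $\mathrm{Point}(c,v)$ asks whether $c\in A(v)$, and $\mathrm{Int}(x,y,v)$ asks whether $[a_v,b_v]\subseteq[x,y]$. Here $c$ is a candidate, and $x,y$ are candidates or segment endpoints. Outside the RIV model, the only segment endpoints are $z^-$ and $z^+$.

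In Sections 5 and 6 we name the candidates $1,\dots,m$ from left to right. The two *cuts* of voter $v$ are the number $x_v$ of candidates strictly left of $a_v$, and the number $y_v$ of candidates weakly left of $b_v$. Thus
$$0\le x_v\le y_v\le m,\qquad A(v)=\{x_v+1,\dots,y_v\}.$$
A *comparison* asks whether a given cut is at least $c$. It costs at most two queries:

- $x_v\ge c$ holds if and only if $\mathrm{Int}(c,z^+,v)$ is true and $\mathrm{Point}(c,v)$ is false;
- $y_v\ge c$ holds if and only if $\mathrm{Int}(z^-,c,v)$ is false or $\mathrm{Point}(c,v)$ is true.

## 5 Eliciting Coarse Preferences

Fix a quota $\theta$ and a set $U$ of $N\ge\theta$ voters, and put $K=N/\theta$. The main case is $U=V$ and $\theta=n/k$, where $K=k$.

**Definition 6.** A *$\theta$-partition* divides $\{0,\dots,m\}$ into intervals, called *cells*, such that

- $\{0\}$ is a cell, and
- for each cell with more than one element, fewer than $\theta$ voters of $U$ have a cut in it.

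To *elicit* a $\theta$-partition is to find one, together with the cell of every cut.

**Proposition 1.**

*(a) A $\theta$-partition can be elicited deterministically with $O(\log(2K)+(\log m)/\theta)$ comparisons for each voter.*

*(b) Suppose that $\theta>1$ and that the voters of $U$ are i.i.d. from a known distribution. Then a $\theta$-partition can be elicited so that the number $Q_v$ of comparisons put to any given voter satisfies $\Pr[Q_v>2+4j]\le 8K2^{-j}$ for all integers $j\ge0$.*

For part (a) we use *weighted binary search*. Give the candidates positive weights $\omega$. Call a candidate *undetermined* for a cut if the outcome of their comparison is not implied by earlier answers. The undetermined candidates form an interval, and a comparison with their weighted median at least halves their total weight. After each search we increase the weights of the candidates that remain undetermined. The next lemma shows that no candidate can then remain undetermined often.

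**Lemma 2.** *Let $0<\Delta\le L$, $h=\lceil 2(\log m)/\Delta\rceil$ and $q=h+\lceil\log(3L/\Delta)\rceil$. Start with unit weights. In each of $L$ rounds, take a set $S\subseteq C$ with $\omega(S)\le2^{-q}\omega(C)$ and multiply the weights of its members by $2^h$. Then every candidate lies in fewer than $\Delta$ of these sets.*

*Proof.* A round multiplies the total weight by at most $1+2^{h-q}\le1+\Delta/(3L)$. The final total is therefore at most $m\mathrm e^{\Delta/3}<m2^{\Delta/2}$. A candidate that lies in $r$ sets has weight $2^{hr}$. Hence $r<(\log m+\Delta/2)/h\le\Delta$. ∎

*Proof of Proposition 1.* (a) Apply Lemma 2 with $L=2N$ and $\Delta=\theta/2$, so that
$$q=\lceil4(\log m)/\theta\rceil+\lceil\log(12K)\rceil .$$
Each round handles one cut $\xi$ by at most $q$ steps of weighted binary search. This gives bounds $\xi^-\le\xi\le\xi^+$, and the set $S$ of the round is the undetermined set $\{\xi^-+1,\dots,\xi^+\}$. Every candidate ends up undetermined for fewer than $\theta/2$ cuts.

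Let $g=\lceil\theta/2\rceil$ and sort the $2N$ lower bounds $\xi^-$. Mark the value $0$ and the values of ranks $g,2g,\dots$. Each marked value forms a cell, and so does each maximal run of unmarked values. There are at most $8K+2$ cells, so binary search finds the cell of a cut with $\lceil\log(8K+2)\rceil$ further comparisons.

Let $X$ be an unmarked cell with first element $p$. The lower bounds in $X$ have consecutive ranks, none divisible by $g$, so there are at most $g-1<\theta/2$ of them. If $\xi\in X$ and $\xi^-\notin X$, then $\xi^-<p\le\xi^+$, so $p$ was left undetermined for $\xi$. There are fewer than $\theta/2$ such cuts. Thus $X$ contains fewer than $\theta$ cuts.

(b) Let $\nu(X)=\Pr[x_v\in X]+\Pr[y_v\in X]$. Begin with the cells $\{0\}$ and $\{1,\dots,m\}$, at depth 0. This costs one comparison per cut.

While some cell $X$ violates Definition 6, take a $\nu$-median $z$ of $X$, chosen by a fixed rule. Split $X$ into $\{z\}$ and the non-empty parts on either side of $z$. This costs at most two comparisons per cut in $X$. The tree of potential cells does not depend on the sampled voters, and a non-singleton cell of depth $j$ has $\nu(X)\le2^{1-j}$.

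Condition on the interval of $v$. If $Q_v>2+4j$, then the depth-$j$ cell containing one of her two cuts was split. So at least $\lceil\theta\rceil-1\ge\theta/2$ other voters have a cut in that cell; here we use $\theta>1$. By Markov's inequality, this has probability at most $N2^{1-j}/(\theta/2)=4K2^{-j}$ for each of her cuts. ∎

## 6 Finding Core-Stable Committees

We now come to the main result.

**Theorem 1.** *In an interval election, a committee that is in the core and provides EJR+ can be found with certainty within the following bounds.*

*(a) For arbitrary intervals, a deterministic polynomial-time algorithm asks each voter $O(\log k+\frac kn\log m)$ queries.*

*(b) If $n>k$ and the intervals are i.i.d. from a known distribution, each voter is asked $O(\log k)$ queries in expectation. For any $\eta\in(0,1)$, she is asked $O(\log(k/\eta))$ queries with probability at least $1-\eta$.*

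Both parts use the following algorithm, with the corresponding part of Proposition 1 in its first step.

**Algorithm 1** (for a set $U$ of $N\ge\theta$ voters).

1. Elicit a $\theta$-partition. Let $y'_v$ be the first element of the cell containing $y_v$.
2. For $j=1,\dots,\lfloor N/\theta\rfloor$, place a *token* on the $\lceil j\theta\rceil$-th smallest of the $N$ numbers $y'_v$.
3. Process the tokens in any order. A token on $z$ elects the largest candidate $c\le z$ that is not yet elected, if there is one.
4. Return the set $W$ of elected candidates.

*Example 1.* Let $n=9$, $m=7$ and $k=\theta=3$. Two voters approve $\{1\}$, one approves $\{3,4\}$, one approves $\{4\}$, and five approve $\{6,7\}$. Only two voters have cuts in $\{2,3,4\}$, so this cell and the remaining singletons form a $3$-partition. The numbers $y'_v$ are $1,1,2,2,7,7,7,7,7$. The tokens go on $2,7,7$ and elect $\{2,6,7\}$. Rounding has moved a seat from candidate 4 to candidate 2, but the voters harmed by this are too few to object.

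We first record four properties of the tokens.

**Lemma 3.**

1. *An interval of positions that carries $i$ tokens contains $y'_v$ for fewer than $(i+1)\theta$ voters.*
2. *If $c$ is an unelected candidate and $r\ge c$, then $[c,r]$ carries at most $|W\cap[c,r]|$ tokens.*
3. *If $p\ge1$ carries a token, then $p\in W$.*
4. *If a cell with first element $p$ contains an unelected candidate $s>p$, then no candidate strictly between $p$ and $s$ is elected.*

*Proof.* For (1), let the numbers $y'_v$ in the interval have ranks $\rho+1,\dots,\rho'$. Then $i=\lfloor\rho'/\theta\rfloor-\lfloor\rho/\theta\rfloor>(\rho'-\rho)/\theta-1$.

An unelected candidate $c$ is available throughout, so every token on $z\ge c$ elects its own candidate in $(c,z]$. This gives (2). Claim (3) is immediate from step 3.

For (4), note that tokens lie only on first elements of cells. A token that elects a candidate greater than $p$ therefore lies to the right of $s$, and so it elects a candidate greater than $s$. ∎

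**Lemma 4.** *Algorithm 1 returns a set of at most $N/\theta$ candidates that is $\theta$-stable for $U$.*

The idea is to scan the line and track the stretches on which a deviation is ahead of $W$. Such a stretch holds more elements of the deviation than tokens, so it holds few right cuts. Rounding can move a token out of a stretch. We show that the voters this affects can be charged to an element of the deviation that lies outside all stretches.

*Proof.* The size bound is clear. Let $T$ be a deviation.

*Step 1: modifying $T$.* Consider each cell whose first element $p$ is in $W$ but not in $T$, and which contains an unelected member of $T$. Let $s$ be the smallest such member. Replace one copy of $s$ by $p$, and call $[p,s-1]$ a *raised interval*. The result is a deviation $T'$ with $|T'|=|T|$ and the following property.

> $(*)$ If a cell starts with $p\in W$ and contains an unelected member of $T'$, then $p\in T'$.

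For $0\le z\le m$, put
$$f(z)=T([1,z])-|W\cap[1,z]|,\qquad f'(z)=T'([1,z])-|W\cap[1,z]| .$$
Voter $v$ gains from $T$ exactly when $f(y_v)>f(x_v)$. We have $f'=f+1$ on raised intervals and $f'=f$ elsewhere. Moreover, $f'$ is constant on each raised interval $[p,s-1]$. Indeed, by Lemma 3(4) and the choice of $s$, no member of $W$ or $T$ lies strictly between $p$ and $s$.

*Step 2: blocks and paid cells.* Call a position $z$ *low* if $f'(z)\le f'(z')$ for all $z'\le z$. A *block* is a maximal interval of positions that are not low. A cell is *paid* if it has more than one element and its first element is low and belongs to $T'$. Low positions lie in no block, so
$$\sum_{\text{blocks }B}T'(B)+\#\{\text{paid cells}\}\le|T|. \tag{1}$$

Let $B=[s,r]$ be a block. Position $0$ is low, so $s\ge1$, and $s-1$ is low. We have $f'(z)>f'(s-1)$ for all $z\in B$, since the first $z$ violating this would be low. Taking $z=s$ shows that $s\in T'$ and $s\notin W$, because $T'$ contains members of $W$ at most once. Taking $z=r$ gives $T'(B)\ge|W\cap B|+1$.

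Let $p$ be the first element of the cell containing $s$. Put $B^+=[p,r]$ if $p$ carries no token, and $B^+=B$ otherwise. Then $B^+$ carries the same tokens as $B$. By Lemma 3(1) and (2),
$$|\{v\in U:y'_v\in B^+\}|<(|W\cap B|+1)\theta\le\theta\,T'(B). \tag{2}$$

*Step 3: every voter $v$ who gains from $T$ has $y'_v$ in some $B^+$, or has a cut in a paid cell.*

Suppose first that $y_v$ lies in a block $B=[s,r]$, and that $y'_v\notin B^+$. Then $p=y'_v$ satisfies $p<s\le y_v$. So $p$ is the first element of the cell containing $s$, and it carries a token. This cell is not a singleton, so $p\ge1$. Now $p\in W$ by Lemma 3(3), and $p\in T'$ by $(*)$. If $p$ is low, the cell is paid and contains $y_v$. Otherwise $y'_v=p$ lies in another block.

Suppose next that $y_v$ is low. Then
$$f(x_v)<f(y_v)\le f'(y_v)\le f'(x_v)\le f(x_v)+1 .$$
All terms are integers, so the last three inequalities are equalities. Hence $x_v$ lies in a raised interval $[p,s-1]$, and $f'(p)=f'(x_v)=f'(y_v)$. Since $y_v$ is low and $p\le y_v$, the position $p$ is low as well. Its cell is therefore paid, and it contains $x_v$.

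*Step 4: counting.* By (2), a block $B$ accounts for fewer than $\theta\,T'(B)$ gaining voters. By Definition 6, a paid cell accounts for fewer than $\theta$. By (1), fewer than $\theta|T|$ voters gain. This also holds if there are no blocks and no paid cells, since then nobody gains. ∎

*Proof of Theorem 1.* Run Algorithm 1 with $U=V$ and $\theta=n/k$, and fill any remaining seats. By Lemmas 4 and 1, the committee is in the core and provides EJR+. The query bounds are those of Proposition 1 with $K=k$. In part (a), the weights are integers with $O(n+k\log m)$ bits, so the running time is polynomial. ∎

## 7 Finding EJR+ Committees for RIV

Theorem 1(b) applies to every RIV model. When there are few segments, EJR+ can be obtained with fewer queries still. Write $\kappa=\min\{\sigma,k\}$.

**Theorem 2.** *For a uniform RIV model with $n>k$, there is an algorithm that always returns an EJR+ committee and asks each voter $O(\log(2\kappa))$ queries in expectation. For any $\eta\in(0,1)$, she is asked $O(\log(2\kappa/\eta))$ queries with probability at least $1-\eta$.*

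If $\sigma\ge k$, we use Theorem 1(b). Otherwise we find each voter's segment by binary search, using $\lceil\log\sigma\rceil$ interval queries, and condition on the outcome.

Fix a segment and identify it with $(0,1)$. In this section, candidates are identified with their positions. Let $U$ be the set of the $N$ voters in the segment, and put $\theta=n/k>1$ and $K=N/\theta$. We look for a set of at most $K$ candidates of the segment that is $\theta$-representative for $U$.

If $K<1$, the empty set will do. If the segment has at most $K$ candidates, we take them all. In the remaining cases, we can run Algorithm 1 on the segment with Proposition 1(b); we call this the *fallback*. We use it directly if $K<10^8$, where it has constant expected cost. For $K\ge10^8$, we first guess a set and try to verify it. We have not optimised the constants.

**The guess.** Let $G(z)=K(49z^2+z)/100$. For each $z\in[0,1]$ at which $G(z)$ is a positive integer, elect the rightmost unelected candidate of the segment that is weakly left of $z$. Then, for each $z\in[0,1]$ at which $G(1-z)$ is a positive integer, elect the leftmost unelected candidate of the segment that is weakly right of $z$. Skip a point if there is no such candidate. As $G(1)=K/2$, the resulting set $\widehat W$ has at most $K$ members.

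For $a,b,c\in[0,1]$, define
$$\Phi_c(a,b)=0.49\big(b^2-c^2+(1-a)^2-(1-c)^2\big)+0.01(b-a).$$
This function is 1-Lipschitz in each of its three arguments.

**Lemma 5.** *If $[a,b]\subseteq[0,1]$ contains a candidate $c\notin\widehat W$ and fewer than $\ell$ members of $\widehat W$, then $\Phi_c(a,b)<(\ell+1)/K$. For $a\le c\le b$, this inequality implies $b-a<200\ell/K$.*

*Proof.* Since $c$ is never elected, every point of the first kind in $(c,b]$ elects a candidate in $(c,b]$. Likewise, every point of the second kind in $[a,c)$ elects a candidate in $[a,c)$. Hence
$$\ell-1>\big(G(b)-G(c)-1\big)+\big(G(1-a)-G(1-c)-1\big)=K\Phi_c(a,b)-2 .$$
The second claim follows from $\Phi_c(a,b)\ge0.01(b-a)$ and $\ell+1\le2\ell$. ∎

The next lemma shows that the guess has a constant factor to spare, which is what makes rough information sufficient. Its proof is in Appendix A.

**Lemma 6.** *For $v\in U$, $c\in[0,1]$ and $x>0$, we have $\Pr[a_v\le c\le b_v\text{ and }\Phi_c(a_v,b_v)<x]\le0.94x$.*

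**The verification.** For $j\ge0$, let $P_j$ consist of the nearest candidates of the segment weakly left and weakly right of each multiple of $2^{-j}$ in $[0,1]$, where these exist. A voter has *reached level $j$* if the comparisons of both her cuts with all of $P_j$ are determined. A ballot is *possible* for her if it arises from a pair of cuts consistent with the comparisons made so far.

**Lemma 7.** *Reaching level 0 takes at most four comparisons, and so does each further level. At level $j$, every non-empty possible ballot of $v$ equals $C\cap[a',b']$ for some $[a',b']\subseteq[0,1]$ with $|a'-a_v|\le2^{-j}$ and $|b'-b_v|\le2^{-j}$.*

*Proof.* The set $P_0$ consists of the first and last candidates of the segment. At level $j$, the candidates undetermined for a given cut therefore lie between two consecutive members $p<p'$ of $P_j$.

If there are any such candidates, then $(p,p')$ contains no multiple of $2^{-j}$, since otherwise it would contain a member of $P_j$. So $p'-p\le2^{-j}$. Also, $(p,p')$ contains at most one multiple of $2^{-j-1}$, and hence at most two members of $P_{j+1}$. Two comparisons per cut thus reach the next level.

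Now take a non-empty possible ballot. Where its cut equals the true cut, use the true endpoint. Where it differs, both the true endpoint and any endpoint realising the cut lie in an interval $[p,p']$ as above. ∎

Call a voter *suspect for $(c,\ell)$*, where $c\notin\widehat W$, if one of her possible ballots contains $c$ and fewer than $\ell$ members of $\widehat W$. Put $\delta_\ell=\ell/(1000K)$.

**Algorithm 2** (for one segment with $K\ge10^8$).

1. Compute $\widehat W$ and bring every voter of $U$ to level 0.
2. While some voter at level $j$ is suspect for a pair $(c,\ell)$ with $\delta_\ell<2^{-j}$, bring her to level $j+1$.
3. If every pair $(c,\ell)$ has fewer than $\theta\ell$ suspects, return $\widehat W$. Otherwise run the fallback from scratch.

**Lemma 8.** *Algorithm 2 runs the fallback with probability $O(K^{-1/2})$.*

*Proof.* Since $N=\theta K$, only pairs with $\ell\le K$ can fail the test. Fix such an $\ell$ and write $\delta=\delta_\ell$. For a multiple $u$ of $\delta$ in $[0,1]$, let $E_v(u,\ell)$ be the event that there are reals $0\le a'\le c\le b'\le1$ with
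$$c\in[u,u+\delta],\qquad|a'-a_v|\le\delta,\qquad|b'-b_v|\le\delta,\qquad\Phi_c(a',b')<(\ell+1)/K .$$
There are at most $1001K/\ell$ values of $u$. For each of them, the events are independent across voters and have a common probability $\pi$.

A voter who is suspect for $(c,\ell)$ after step 2 is at a level $j$ with $2^{-j}\le\delta$. By Lemmas 7 and 5, $E_v(u,\ell)$ then holds for $u=\delta\lfloor c/\delta\rfloor$. So the test can fail only if, for some $(u,\ell)$, at least $r=\lceil\theta\ell\rceil$ of these events occur. Note that $r\ge2$, because $\theta>1$.

*Case $\ell\le K^{1/4}$.* By Lemma 5, the event forces both endpoints of $v$ to lie within $201\ell/K$ of $u$. Hence $\pi\le(402\ell/K)^2$. At least $r$ events occur with probability at most
$$\Big(\frac{\mathrm eN\pi}{r}\Big)^r\le\Big(\frac{402^2\,\mathrm e\,\ell}{K}\Big)^r\le\Big(\frac{402^2\,\mathrm e\,\ell}{K}\Big)^2,$$
where the last step uses $K/\ell\ge10^6$. Summing over $u$ gives $O(\ell/K)$, and summing over $\ell$ gives $O(K^{-1/2})$.

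*Case $\ell>K^{1/4}\ge100$.* The probability that $v$ has an endpoint in $[u-\delta,u+2\delta]$ is at most $6\delta$. If she has none and $E_v(u,\ell)$ holds, then $a_v\le u\le b_v$, and the Lipschitz property gives $\Phi_u(a_v,b_v)<(\ell+1)/K+3\delta$. By Lemma 6,
$$\pi\le0.94(\ell+1)/K+9\delta\le0.96\,\ell/K .$$
The expected number of events is thus at most $0.96\,\theta\ell$. By the Chernoff bound, at least $\theta\ell$ occur with probability at most $\exp(-\theta\ell/1800)\le\exp(-K^{1/4}/1800)$. There are $O(K^2)$ pairs $(u,\ell)$, so this case also contributes $O(K^{-1/2})$. ∎

*Proof of Theorem 2.* A voter's true ballot is always possible, so a guess that passes the test is $\theta$-representative for $U$. The same holds for the output of the fallback, by Lemmas 4 and 1. The values of $K$ sum to $k$ over the segments, and voters approve candidates only in their own segment. The union of the returned sets, filled up to size $k$, therefore provides EJR+.

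If $v$ advances from level $j$, then Lemmas 7 and 5 give $b_v-a_v<(2\cdot10^5+2)2^{-j}$. This has probability $O(2^{-j})$. Steps 1 and 2 thus cost her $O(1)$ queries in expectation, and $O(\log(2/\eta))$ queries with probability at least $1-\eta/2$.

Let $Q_v$ be the number of comparisons that the fallback would put to $v$. Proposition 1(b) gives $\mathbb E[Q_v^2]=O(\log^2K)$. By the Cauchy–Schwarz inequality and Lemma 8, the fallback adds $O(K^{-1/4}\log K)=O(1)$ to her expected cost.

For the tail bound, either the fallback runs with probability at most $\eta/2$, or $K=O(\eta^{-2})$. In the second case, $Q_v=O(\log(2/\eta))$ with probability at least $1-\eta/2$. Adding the $\lceil\log\sigma\rceil$ queries of the segment search completes the proof. ∎

## 8 Lower Bounds

The lower bounds hold for JR, and hence for PJR+, EJR+ and the core. The algorithm may be randomised and may know the input distribution, but its output must provide JR with probability 1. Let $\bar q$ be its expected total number of queries divided by $n$.

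**Theorem 3.** *Let $m\ge k(k+1)$.*

*(a) For all $n$ and $\sigma$, there is a uniform RIV instance on which every such algorithm has $\bar q\ge\frac16\log(2\min\{\sigma,k\})$.*

*(b) If $n\ge k$, every algorithm that is correct on all interval profiles has $\bar q=\Omega(\log k+\frac kn\log m)$ on some profile.*

*(c) If $n\le k$, there is a distribution of i.i.d. intervals on which every such algorithm has $\bar q\ge\log(m/k)$.*

Part (a) matches Theorem 2 and, with $\sigma=k$, Theorem 1(b). Part (b) matches Theorem 1(a). Part (c) shows that the condition $n>k$ in Theorem 1(b) cannot be relaxed.

*Proof.* All three parts use random inputs, so we may fix the algorithm's random bits. The algorithm is then a binary decision tree, and we may assume that its expected depth $n\bar q$ is finite. Let $Z$ be the leaf it reaches. The answer strings form a prefix-free code, so the entropy of $Z$ satisfies $H(Z)\le n\bar q$.

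(a) Give each of $\kappa=\min\{\sigma,k\}$ segments probability $1/\kappa$ and at least $k+1$ candidates. We consider only these segments. Fix a leaf of positive probability. The inputs that reach it form a product set, so the voters remain independent given the leaf.

Suppose that $v$ was asked $q_v$ queries. They mention candidates from at most $2q_v$ segments. In any other segment, all intervals give the same answers to these queries. Call such a segment *free* for $v$ if these are the answers she gave, and let $o_v$ be her number of free segments. Given the leaf, $v$ can lie in at most $o_v+2q_v$ segments.

Each segment contains an unelected candidate $c$. With positive conditional probability, all voters for whom the segment is free have the ballot $\{c\}$. So JR requires that there are fewer than $n/k$ of them. Summing over the segments gives $\sum_vo_v<\kappa n/k\le n$.

Let $\tau$ list the segments of all voters. By Jensen's inequality,
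$$n\log\kappa=H(\tau)\le H(Z)+H(\tau\mid Z)\le n\bar q+\mathbb E\sum_v\log(o_v+2q_v)\le n\bar q+n\log(1+2\bar q).$$
The right-hand side is at most $4n\bar q$, so $\log\kappa\le4\bar q$.

Every segment is free for a voter who is asked nothing. There are thus fewer than $n/k\le n/2$ such voters, and so $1\le2\bar q$. Adding the two inequalities proves (a).

(b) Part (a) with $\sigma=k$ gives the term $\log k$, since queries at the additional segment endpoints can only help the algorithm.

For the other term, divide the voters into $g=\lfloor k/2\rfloor$ groups of size at least $\lceil n/k\rceil$. This is possible because $n\ge k$. Choose a uniformly random set $X$ of $g$ candidates, and let group $i$ approve only the $i$-th member of $X$. JR forces the committee to contain $X$, so every leaf has probability at most $\binom kg/\binom mg\le(k/m)^g$. Therefore
$$n\bar q\ge H(Z)\ge g\log(m/k)\ge\tfrac16k\log m .$$
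The larger of the two bounds gives (b).

(c) Let each voter independently approve one uniformly random candidate. Since $n/k\le1$, JR forces all these candidates to be elected. Every leaf thus has probability at most $(k/m)^n$, so $H(Z)\ge n\log(m/k)$. ∎

## 9 Finding Core-Stable Committees in Higher Dimensions

Following [12], let $C\subset[0,1]^d$, and let each voter approve the candidates in a closed axis-aligned box. A *planar query* names a candidate and one of the $2d$ faces of the voter's box. It asks whether the candidate's relevant coordinate lies strictly beyond that face.

**Theorem 4.** *For box preferences, a committee that is in the core and provides EJR+ can be found with certainty within the following bounds.*

*(a) For arbitrary boxes, a deterministic algorithm asks each voter $O\big(d\log k+d\frac{k^2}{n}\log m\big)$ planar queries.*

*(b) If $n>2dk(k+1)$ and the boxes are i.i.d. from a known distribution, each voter is asked $O(d\log(dk))$ planar queries in expectation.*

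In place of Lemma 4, we use the existence of *core+* committees.

**Fact (Becker, Greger and Peters [3]).** *Consider any approval election and any $\theta$ with $n/(k+1)<\theta\le n/k$. There is a committee $W$ for which no $y\in\mathbb R_{\ge0}^V\setminus\{0\}$ and $z\in\mathbb R_{\ge0}^C$ satisfy both $\sum_vy_v\ge\theta\sum_cz_c$ and*
$$\sum_{c\in A(v)\setminus W}z_c+\sum_{c\in A(v)\cap W}\min\{y_v,z_c\}\ge(|A(v)\cap W|+1)\,y_v\quad\text{for all }v\in V.$$

Such a committee is $\theta$-stable. To see this, let $z$ list the multiplicities of a deviation and let $y$ indicate the voters who gain.

*Proof of Theorem 4.* Put $\Delta=n/(2k(k+1))$. Call a candidate *unknown* for $v$ if her answers neither place it beyond some face nor place it within all faces. We first show that it suffices to make every candidate unknown for fewer than $\Delta$ voters.

Let $A^-(v)\subseteq A(v)$ be the set of candidates known to lie within all faces. Apply the Fact to the ballots $A^-$ with $\theta=n/k-\Delta>n/(k+1)$, and let $W$ be the resulting committee. Consider a deviation $T$. Fewer than $\Delta|T|$ voters have an unknown candidate in $T$. Any other gaining voter satisfies
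$$T(A^-(v))=T(A(v))>|A(v)\cap W|\ge|A^-(v)\cap W|,$$
so there are fewer than $\theta|T|$ of them. Hence $W$ is $(n/k)$-stable for the true ballots, and Lemma 1 applies.

(a) Use Lemma 2 with $L=n$ and this $\Delta$, so that $q=O(\log k+\frac{k^2}n\log m)$. Each round handles one voter. Let $w=\omega(C)/(2d)$, and treat her faces in turn.

For a given face, list the candidates not yet discarded for this voter, from outermost to innermost. While the list has weight greater than $w$, take its shortest prefix of weight greater than $w$, and ask about the last candidate $c$ of this prefix.

- If $c$ is beyond the face, so is the whole prefix. Discard the prefix, also for the later faces.
- Otherwise $c$ and all later candidates are within the face. Remove them from the current list only.

Once the list has weight at most $w$, perform up to $q$ steps of weighted binary search on it.

The first outcome occurs fewer than $2d$ times for this voter, since each occurrence discards weight greater than $w$. The second occurs at most once per face. She therefore answers at most $4d+2dq$ queries. Each of her unknown candidates was left undetermined by one of the $2d$ searches, so their total weight is at most $2d\cdot2^{-q}w=2^{-q}\omega(C)$. Take them as the set $S$ of this round. By Lemma 2, every candidate is unknown for fewer than $\Delta$ voters.

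(b) Project onto each axis, merging candidates with equal coordinates. Planar queries on that axis are exactly comparisons. Apply Proposition 1(b) with quota $\Delta/d>1$, so that $K=2dk(k+1)$. This costs $O(\log(dk))$ expected queries per voter and axis.

The comparison of a cut with the $i$-th projected candidate remains undetermined only if the cut lies in a cell containing both $i-1$ and $i$. On each axis, this happens for fewer than $\Delta/d$ voters. So every candidate is unknown for fewer than $\Delta$ voters. ∎

## 10 Conclusion and Future Work

For arbitrary interval profiles with $n\ge k$ and $m\ge k(k+1)$, guaranteeing any of JR, PJR+, EJR+ and the core takes $\Theta(\log k+\frac kn\log m)$ queries per voter. When $n>k$, knowing the distribution of i.i.d. voters removes the second term in expectation. In the RIV model, the cost of JR, PJR+ and EJR+ then falls further, to $\Theta(1+\log\min\{\sigma,k\})$.

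We do not know whether this last bound also holds for the core. For a single segment, our results place the cost of the core between $\Omega(1)$ and $O(\log k)$ queries per voter.

In higher dimensions we have not determined the optimal dependence on $d$. It is also open whether the factor $k^2$ in Theorem 4(a) can be lowered to $k$. One route would be an analogue of Lemma 4 that does not rely on the order of the line.

## References

1. D. Avramidis, M. de Berg and U. Schmidt-Kraepelin. Best-of-both worlds proportionality in structured committee elections. arXiv:2610.28151, 2026.
2. H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2):461–485, 2017.
3. P. Becker, M. Greger and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
4. M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *ACM EC*, 2023.
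5. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499, 1995.
6. E. Elkind and M. Lackner. Structure in dichotomous preferences. *IJCAI*, 2015.
7. D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz and M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023.
8. G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
9. P. Okoroafor, V. Gupta, R. Kleinberg and E. Goh. Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682, 2023.
10. G. Pierczyński and P. Skowron. Core-stable committees under restricted domains. *WINE*, 2022.
11. D. Springham, E. Elkind, B. de Keijzer and M. Polukarov. Multiwinner voting with interval preferences under incomplete information. arXiv:2510.11625, 2025.
12. D. Springham, E. Elkind, B. de Keijzer and M. Polukarov. Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036, 2026.
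13. E. Welzl. Partition trees for triangle counting and other range searching problems. *Symposium on Computational Geometry*, 1988.

## Appendix A: Proof of Lemma 6

The probability is zero for $c\in\{0,1\}$, so let $\lambda=c(1-c)>0$. The event $a_v\le c\le b_v$ has probability $2\lambda$. Conditioned on it, we can write $a_v=c-c\alpha$ and $b_v=c+(1-c)\beta$, where $\alpha$ and $\beta$ are independent and uniform on $[0,1]$. By the AM–GM inequality,
$$b_v^2-c^2+(1-a_v)^2-(1-c)^2=2\lambda(\alpha+\beta)+c^2\alpha^2+(1-c)^2\beta^2\ge2\lambda(\alpha+\beta+\alpha\beta).$$
Hence $\Phi_c(a_v,b_v)\ge0.98\lambda\big((1+\alpha)(1+\beta)-1\big)$.

Let $F(P)=\Pr[(1+\alpha)(1+\beta)<P]$. We claim that $F(P)\le0.46(P-1)$ for all $P\ge1$.

- For $1\le P\le2$, we have $F(P)=\int_1^P(P/X-1)\,dX=P\ln P-P+1$. This function is convex, with $F(1)=0$ and $F(2)=2\ln2-1<0.46$.
- For $2\le P\le4$, we have $F(P)=P/2-1+\int_{P/2}^2(P/X-1)\,dX=P-3+P\ln(4/P)$. The concave function $F(P)-0.46(P-1)$ is maximised at $P=4\mathrm e^{-0.46}$. Its value there is $4\mathrm e^{-0.46}-2.54$, which is negative because $\mathrm e^{0.46}>1.58$.
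- For $P\ge4$, we have $F(P)=1<0.46\cdot3$.

The probability in the lemma is therefore at most
$$2\lambda\,F\Big(1+\frac{x}{0.98\lambda}\Big)\le\frac{0.92}{0.98}\,x\le0.94x .\qquad∎$$
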